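# Retrieving the ground state of the zero-mean Sherrington–Kirkpatrick model: The optimal temperature lies above the spin-glass transition

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask at which temperature the ground state of a spin glass is best inferred from noisy couplings when there is no ferromagnetic order. We answer this rigorously for the zero-field Sherrington–Kirkpatrick model with centered Gaussian couplings of strength $\sigma$ and Gaussian noise of fixed strength $\gamma$, as the number $N$ of spins tends to infinity. The overlap of the decoded configuration with the exact ground state is of order $1/N$ at zero temperature. It is $o(N^{-1/2})$ throughout the spin-glass phase and of order $N^{-1/2}$ in the paramagnetic phase. We compute the rescaled limit from the Parisi solution. Its unique maximum lies between $\sigma+2\gamma^2/(3\sigma)$ and $\sigma+\gamma^2/\sigma$, so for weak noise it approaches the transition temperature rather than zero. At the temperature $\sigma+3\gamma^2/(4\sigma)$, thermal decoding asymptotically attains at least $8/9$ of the best overlap of any decoder. The proof also gives the exact rate and constant of ground-state disorder chaos at fixed noise.

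## I. Introduction

An analog annealer realizes the couplings of an Ising Hamiltonian only up to control errors, and small errors can change the ground state completely [1]. One therefore wants to know how much of the intended ground state can be recovered from the Hamiltonian that was actually programmed.

For a ferromagnet, coding theory gives the answer. The signs of the thermal averages at the Nishimori temperature minimize the mean Hamming distance [2]. Nishimura, Nishimori, Ochoa and Katzgraber [3] extended the problem to random couplings with a ferromagnetic mean, and found numerically that a positive temperature is again best. Their replica-symmetric calculation gave $T_{\rm opt}=\sigma^2+\gamma^2$ for unit mean, and they attributed its nonzero value at $\gamma=0$ to the approximation. That calculation writes the overlap as a product of two ferromagnetic order parameters, so it selects no temperature when ferromagnetic order is absent.

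Here we ask what happens in that case. Does thermal decoding still help, and where is its optimum? For the Sherrington–Kirkpatrick (SK) model with zero mean, we find that the noisy system should be heated out of its spin-glass phase, however weak the fixed noise is.

The answer depends on the part of the ground state that survives disorder chaos. Chaos was proved at positive temperature by Chatterjee [4] and for ground states by Chen, Handschy and Lerman [5] and Eldan [6]. Aronow and Lopatto [7] obtained power-law bounds on the closely related fluctuations of the ground-state energy, and replica calculations of chaotic overlaps appear in [8]. We need more than these results give: the exact $1/N$ asymptotics for ground states, and the leading term of their conditional mean. To our knowledge both are new. The main obstacle is that Gaussian integration by parts produces powers of the inverse temperature, which is infinite here.

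Section II defines the problem and states the results. Section III computes the overlap, Sec. IV locates its maximum, and Sec. V concludes. The technical proofs are in the Appendices.

## II. Formulation of the problem

The original and noisy Hamiltonians are

$$H(S)=-\sum_{i<j}J_{ij}S_iS_j,\qquad \tilde H(\tau)=-\sum_{i<j}(J_{ij}+\xi_{ij})\tau_i\tau_j,$$

with $S,\tau\in\{\pm1\}^N$. The $J_{ij}$ and $\xi_{ij}$ are independent centered Gaussians with variances $\sigma^2/N$ and $\gamma^2/N$, where $\sigma,\gamma>0$ are fixed. The noisy system has transition temperature $T_c=\sqrt{\sigma^2+\gamma^2}$, and the two sets of couplings have correlation $\rho=\sigma/T_c$.

We remove the global flip symmetry by fixing the first spin to $+1$. The overlap of [3] then becomes

$$M_N(T)=\mathbb E\big[S^{(0)}_1S^{(0)}_2\,\operatorname{sgn}\langle\tau_1\tau_2\rangle_T\big].$$

Here $S^{(0)}$ is the exact ground state of $H$, and $\langle\cdot\rangle_T$ is the thermal average for $\tilde H$. The mean Hamming distance is $(N-1)(1-M_N)/2$. Let $M_N^*$ be the largest overlap attainable by any function of the noisy couplings.

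The results involve the Parisi solution. For a probability measure $\zeta$ on $[0,1]$, write $\zeta(q)=\zeta([0,q])$ and solve

$$\partial_qu+\tfrac12\beta^2\big(u_{xx}+\zeta(q)u_x^2\big)=0,\qquad u(1,x)=\log\cosh x .$$

For $\sigma=1$, the quantity $(\beta N)^{-1}\mathbb E\log\sum_S e^{-\beta H(S)}$ converges to [9]

$$p_\beta=\frac1\beta\min_\zeta\Big\{\log2+u(0,0)-\frac{\beta^2}2\int_0^1q\,\zeta(q)\,dq\Big\}.$$

The minimizer $\zeta_\beta$ is unique. As $\beta\to\infty$, the measures $\beta\zeta_\beta$ converge vaguely on $[0,1)$ to the zero-temperature Parisi measure [5,10]. Let $y(q)$ be its distribution function, and put

$$\chi(q)=1-\int_0^qy(r)\,dr,\qquad a_k=(k+1)\int_0^1\chi(q)^k\,dq. \tag{1}$$

Lemma 1 below shows that $0\le\chi\le1$.

**Theorem 1.** *Uniformly in $T\ge0$, $\sqrt N M_N(T)\to\mathcal M(T)$. Here $\mathcal M(T)=0$ for $T\le T_c$, and for $T>T_c$*

$$\mathcal M(T)=\sqrt{\frac2\pi}\,\frac{\sqrt{T^2-T_c^2}}{T_c}\int_0^1\Big[\frac{T^2}{(T-\sigma\chi(q))^2}-1\Big]dq. \tag{2}$$

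**Theorem 2.** *As $N\to\infty$,*

$$NM_N(0)\to\sum_{k\ge1}\rho^ka_k^2,\qquad \sqrt NM_N^*\to\mathcal M^*=\Big(\frac2\pi\sum_{k\ge1}\rho^{2k}a_k^2\Big)^{1/2}.$$

*In particular, the overlap $R$ of the ground states of $H$ and $\tilde H$ satisfies $N\,\mathbb ER^2\to\sum_{k\ge0}\rho^ka_k^2$.*

**Theorem 3.** *The function $\mathcal M$ has a unique maximizer $T_{\rm opt}$, and*

$$\sigma+\frac{2\gamma^2}{3\sigma}\le T_{\rm opt}\le\sigma+\frac{\gamma^2}{\sigma}. \tag{3}$$

*Maximizers of $M_N$ converge to $T_{\rm opt}$. Moreover, $\mathcal M\big(\sigma+3\gamma^2/(4\sigma)\big)\ge\frac89\mathcal M^*$.*

## III. Mean-field analysis

Let $W$ be a GOE matrix with variance $1/N$ off the diagonal and $2/N$ on it, and let $\mathcal H(S)=\frac12S\cdot WS$. Thermal averages use the weight $e^{\beta\mathcal H}$, so $S^{(0)}$ maximizes $\mathcal H$. The diagonal only shifts the energy. We write $C_{ij}=\langle S_iS_j\rangle$.

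Define Chebyshev polynomials of $W$ by $U_0=I$, $U_1=W$ and $U_{k+1}=WU_k-U_{k-1}$. The first step, proved in Appendix B, gives the distribution of the ground state over the eigenvectors of $W$.

**Proposition 1.** *For each $k\ge1$, $N^{-1}S^{(0)}\cdot U_kS^{(0)}\to a_k$ in $L^2$.*

For a path $P$, let $W_P$ be the product of the entries of $W$ along it. Put

$$Z_k=\sqrt N\sum_PW_P,$$

where $P$ runs over self-avoiding paths with $k$ edges from site 1 to site 2. The $Z_k$ are orthogonal, satisfy $\mathbb EZ_k^2\le1$, and converge jointly to independent standard Gaussians (Appendix A).

For $0<t<1$, write

$$W=\sqrt t\,\hat W+\sqrt{1-t}\,V,\qquad W'=\sqrt t\,\hat W+\sqrt{1-t}\,V',$$

with independent GOE matrices $\hat W,V,V'$. Set

$$\|F\|_t^2=\mathbb E[F(W)F(W')]=\mathbb E\big(\mathbb E[F(W)\mid\hat W]\big)^2 .$$

The second step, proved in Appendices C and D, identifies the part of the ground state that survives the noise.

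**Proposition 2.** *For every $0<t<1$, $\big\|\sqrt N S^{(0)}_1S^{(0)}_2-\sum_{k\ge1}a_kZ_k\big\|_t\to0$.*

The third step, proved in Appendix E, describes the thermal decoder.

**Proposition 3.** *Let the inverse temperature be $b_N\in(0,\infty]$, with $b_N\to b\in[0,\infty]$. Then $\mathbb E[Z_k\operatorname{sgn}C_{12}]$ tends to $\sqrt{2/\pi}\,b^{k-1}\sqrt{1-b^2}$ if $b<1$, and to $0$ if $b\ge1$.*

*Proof of Theorems 1 and 2.* Take $t=\rho^2$, with $W=J/\sigma$ and $\hat W=(J+\xi)/T_c$ off the diagonal. Proposition 2 gives

$$\sqrt N\,\mathbb E\big[S^{(0)}_1S^{(0)}_2\mid\hat W\big]=\sum_{k\ge1}\rho^ka_kZ_k(\hat W)+o_{L^2}(1). \tag{4}$$

The best decoder is the sign of this conditional mean, which gives $\mathcal M^*$.

Now multiply (4) by $\operatorname{sgn}\langle\tau_1\tau_2\rangle_T$ and apply Proposition 3 with $b_N=T_c/T$. The series is dominated by $\sum\rho^k(k+1)$. Its limit is zero for $b\ge1$, and for $b<1$ it is

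$$\sqrt{2/\pi}\,\sqrt{1-b^2}\sum_{k\ge1}\rho^kb^{k-1}a_k. \tag{5}$$

By (1), this equals (2). The limit is continuous on the compact interval $b\in[0,\infty]$ and holds along every convergent sequence $b_N$, so the convergence is uniform.

Finally, $M_N(0)=\|S^{(0)}_1S^{(0)}_2\|_\rho^2$ and $N\,\mathbb ER^2=1+(N-1)M_N(0)$. Proposition 2 with $t=\rho$ gives the remaining limits. ∎

## IV. Analysis of the optimal temperature

We prove Theorem 3 in units where $\sigma=1$. The function $\chi$ is concave and nonincreasing, with $\chi(0)=1$. For uniform $q$, the law of $\chi(q)$ is therefore a mixture of uniform laws on intervals $[u,1]$. Hence

$$a_k=\int_{[0,1]}(1+u+\dots+u^k)\,\nu(du) \tag{6}$$

for a probability measure $\nu$. The sequence $a_k$ is positive, nondecreasing and concave, so $a_{k+1}/a_k$ is at least 1 and nonincreasing.

Differentiating (5) shows that, for $T>T_c$, $\mathcal M'(T)$ has the sign of $T_c^2-\Theta(T)$, where

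$$\Theta(T)=T\,\frac{\sum_{k\ge1} ka_{k+1}T^{-k}}{\sum_{k\ge1} ka_kT^{-k}}=\frac{\int_0^1\chi^2(3T-\chi)(T-\chi)^{-3}dq}{2\int_0^1\chi\,(T-\chi)^{-3}dq}.$$

In the first form, $\Theta/T$ is an average of the ratios $a_{k+1}/a_k$, with weights that shift toward small $k$ as $T$ grows. Thus $\Theta$ is strictly increasing on $(1,\infty)$, and $\Theta\ge T$. In the second form, $\Theta$ is an average of $\chi(3T-\chi)/2$, so $\Theta\le(3T-1)/2$. The equation

$$\Theta(T_{\rm opt})=1+\gamma^2$$

therefore has a unique solution. It obeys (3) and so exceeds $T_c$. Convergence of the maximizers follows from Theorem 1.

By (5), $\mathcal M/\mathcal M^*$ is the cosine of the angle between the sequences $(\rho^{k-1}a_k)_{k\ge1}$ and $(b^{k-1})_{k\ge1}$. By (6), the first is a positive mixture of the coefficient sequences of $1/[(1-\rho x)(1-\rho ux)]$, with $0\le u\le1$. The triangle inequality reduces the claim to these sequences.

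Put $r=\rho^2$ and $w=ru$. The temperature $1+3\gamma^2/4$ corresponds to $b=4\rho/(3+r)$. Summing geometric series gives the squared cosine

$$\Big(1-\frac r9\Big)\,\frac{1-zw/[r(1+w)]}{[1-z/(3+r)]^2},\qquad z=\frac{w(1-r)}{1-w}\in[0,r].$$

The fraction is at least $[1-z/(1+r)]/[1-z/(3+r)]^2$. This decreases in $z$, and at $z=r$ it equals $(3+r)^2/[9(1+r)]\ge8/9$. Since also $1-r/9\ge8/9$, the cosine is at least $8/9$. ∎

## V. Conclusion

Thermal fluctuations help to retrieve the SK ground state even without ferromagnetic order. At the optimal temperature, the mean Hamming distance beats random guessing by order $\sqrt N$. The ground state of the noisy system beats it only by a bounded amount.

Equation (4) explains the difference. The surviving information is carried by short paths of couplings and has size $N^{-1/2}$. Paramagnetic correlations are built from the same paths. In the spin-glass phase the correlations are much larger, and their signs no longer respond to this signal.

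The order of limits matters. At fixed $N$ and $\gamma=0$, zero temperature is optimal, whereas $T_{\rm opt}\to\sigma$ if $N\to\infty$ first. We have not treated the crossover between these regimes, a nonzero mean coupling, or finite-dimensional lattices.

## Appendix A: Gaussian preliminaries

We write $\operatorname{tr}=N^{-1}\operatorname{Tr}$, and "w.o.p." for "with probability $1-O(N^{-A})$ for every $A$". Positive constants $c,K$ do not depend on $N$ or $\beta$. For replicas $S^a$, set $X_k^{ab}=N^{-1}S^a\cdot U_kS^b$ and $R_{ab}=X_0^{ab}$. Let $D_{ij}$ be the derivative in the direction $e_ie_j^{\mathsf T}+e_je_i^{\mathsf T}$, so that $\mathbb E[W_{ij}F]=N^{-1}\mathbb ED_{ij}F$.

We use three standard GOE facts:

- $\|U_k\|$ has bounded moments, and $\|U_k\|\le k+2$ w.o.p.
- $\operatorname{tr}U_k\to0$ in $L^2$ for $k\ge1$.
- $\mathbb E\operatorname{tr}U_kU_l=\delta_{kl}+O(1/N)$.

**Paths.** For $k\ge1$, let $(B_k)_{ij}$ be the sum of $W_P$ over self-avoiding paths with $k$ edges from $i$ to $j$. Since $U_k$ is monic, $\mathbb E[W_P(U_k)_{ij}]=N^{-k}$ for each such path. Hence $\mathbb E\operatorname{tr}B_kU_k=\mathbb E\operatorname{tr}B_k^2=1+O(1/N)$, and

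$$\|(U_k-B_k)_{ij}\|_{L^2}=O(N^{-1})\ \ (i\ne j),\qquad\|(U_k)_{ii}\|_{L^2}=O(N^{-1/2}). \tag{A1}$$

The first bound persists if the paths must avoid one or two further sites.

In a joint moment of the $Z_k$, each inner vertex must lie on at least two paths. The leading terms are those in which it lies on exactly two, and then those two paths coincide. This gives Wick's rule for $k\ge2$. The variable $Z_1$ is Gaussian and independent of the others.

**Integration by parts.** The divided difference of $U_k$ is $\sum_{m+m'=k-1}U_m(x)U_{m'}(x')$. Consequently,

$$\frac1N\sum_jD_{ij}(U_k)_{jl}=\sum_{m+m'=k-1}\Big[(\operatorname{tr}U_m)U_{m'}+\frac1NU_mU_{m'}\Big]_{il}.$$

The matrix on the right is $U_{k-1}+o(1)$ in operator norm. Let $A(W)$ be a smooth matrix function with nuclear norm $O(N)$ and derivatives of polynomial growth. Integrating by parts in $\operatorname{tr}(WU_kA)$ gives

$$\mathbb E\operatorname{tr}(U_{k+1}A)=\mathbb E\operatorname{tr}(U_k\,\mathcal DA)+o(1),\qquad(\mathcal DA)_{lj}=\frac1N\sum_iD_{ij}A_{li}. \tag{A2}$$

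Finally, $C$ is positive semidefinite with unit diagonal, so $|\operatorname{tr}(U_kC)|\le\|U_k\|$. The case $k=1$ yields

$$\beta\,\mathbb E(1-C_{12}^2)=N\,\mathbb E[W_{12}C_{12}]\le K. \tag{A3}$$

## Appendix B: Spectral weight of the ground state

We add $\epsilon NX_k^{11}$ to $\mathcal H$ and find the first-order response. This produces an orthogonally invariant model of the kind studied in [11], although we use no formula from those works.

Put $\chi_\beta(q)=\beta\int_q^1\zeta_\beta(r)\,dr$ and $e_0=\lim_{\beta\to\infty}p_\beta$. The two identities in the next proof are known in physics [12].

**Lemma 1.** *For $\beta>1$, $\chi_\beta(0)=1$. Hence $\chi_\beta\to\chi$ on $[0,1)$. For large $\beta$, $p_\beta-e_0\le K\beta^{-7/3}$.*

*Proof.* By [13, Theorem 1.1], $\zeta_\beta$ has support $[0,q_*]$ with $0<q_*<1$, and an atom at $q_*$. Let $dY=\beta^2\zeta_\beta u_x\,dq+\beta\,dB$ with $Y_0=0$. The optimality condition and its derivative [13, Lemmas 2.5 and 2.6] give

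$$\mathbb Eu_x(q,Y_q)^2=q,\qquad\beta^2\,\mathbb Eu_{xx}(q,Y_q)^2=1\qquad(0\le q\le q_*).$$

The process $u_{xx}(q,Y_q)$ has drift $-\beta^2\zeta_\beta u_{xx}^2$, and $u_x(q_*,x)=\tanh x$. Therefore

$$\beta^{-1}=u_{xx}(0,0)=1-q_*+\int_0^{q_*}\zeta_\beta(q)\,dq,$$

which is the first claim.

Now vary $\beta$ while keeping $q_*$ fixed and keeping $\beta\zeta(q)$ fixed on $[0,q_*)$. The atom makes this variation admissible in both directions. With $Y=Y_{q_*}$, we obtain for almost every $\beta$

$$-\beta^2\,\partial_\beta p_\beta=\mathbb E[\log2\cosh Y-Y\tanh Y]-\tfrac14\beta^2(1-q_*)^2 .$$

The bracket is at most $K(1+|Y|)\operatorname{sech}^2Y$, and $\mathbb E\operatorname{sech}^4Y=\beta^{-2}$. The drift of the diffusion points away from zero, so $|Y|$ stochastically dominates $\beta|B_{q_*}|$. Since $q_*\ge1-1/\beta$, we get $\mathbb P(|Y|\le\log\beta)\le K\beta^{-1}\log\beta$.

Splitting on this event and using Cauchy–Schwarz gives $-\beta^2\partial_\beta p_\beta\le K(\beta^{-1}\log\beta)^{3/2}$. Integration completes the proof. ∎

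*Proof of Proposition 1.* Fix a large $\beta$, let $\epsilon_0=\beta^{-9/4}$, and take $|\epsilon|\le\epsilon_0$. We omit errors that vanish as $N\to\infty$ at fixed $\beta$. They are uniform in $\epsilon$ and in the parameter $s\ge1/2$ below.

**Interpolation.** Choose finitely supported measures $\zeta$, with atoms at 0 and 1, that converge to $\zeta_\beta$ as $N\to\infty$. Let $(v_\lambda)$ be the Ruelle cascade with overlap law $\zeta$. Take independent Gaussian fields on its leaves, with covariance $q$ for $z_1,\dots,z_N$ and $q^2/2$ for $z_0$. Following Guerra [9], define

$$\psi(s,\epsilon)=\frac1{\beta N}\mathbb E\log\sum_{S,\lambda}v_\lambda\,e^{\beta[\sqrt s\,\mathcal H(S)+\sqrt{1-s}\,z(\lambda)\cdot S+\sqrt{sN}z_0(\lambda)+\epsilon S\cdot U_kS]}-c_N,$$

where $c_N$ cancels the contribution of $z_0$ at $s=1$. Guerra's monotonicity and the Parisi formula give $\psi(s,0)\to p_\beta$ uniformly in $s$. Also $\partial_\epsilon\psi=\mathbb E\langle X_k^{11}\rangle=O(1)$.

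Let $q_{ab}$ be the overlaps of the sampled leaves, and put $\Delta=\mathbb E\langle(R_{12}-q_{12})^2\rangle$. For symmetric replica arrays, define

$$\mathsf T(A,B)=\mathbb E\langle A^{11}B^{11}-A^{12}B^{12}\rangle,$$

$$\mathsf T(A,B,G)=\mathbb E\langle A^{11}B^{11}G^{11}-A^{11}B^{12}G^{12}-B^{11}A^{12}G^{12}-G^{11}A^{12}B^{12}+2A^{12}B^{23}G^{31}\rangle.$$

Gaussian integration by parts gives

$$\partial_s\psi=-\frac\beta4\Delta+\frac{\beta\epsilon}{2\sqrt s}\sum_{m+m'=k-1}\mathsf T(X_m,X_{m'}).$$

Each summand is half the mean of the quadratic form $U_m\otimes U_{m'}$ on $(S^1\otimes S^1-S^2\otimes S^2)/N$. Its modulus is thus at most $K\mathbb E\langle1-R_{12}\rangle$. Since $q_{12}$ has law $\zeta$, Lemma 1 gives

$$\mathbb E\langle1-R_{12}\rangle\le\beta^{-1}+\sqrt\Delta. \tag{B1}$$

For $s\ge1/2$, it follows that

$$\partial_s\psi\le-\frac\beta8\Delta+K\epsilon_0,\qquad\text{and hence}\qquad\int_{1/2}^1\Delta\,ds\le\frac{K\epsilon_0}\beta. \tag{B2}$$

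**Two replica identities.** For a function $f$ of $n$ replicas, put $c_1=\dots=c_n=1$ and $c_{n+1}=-n$, and let $a,b\le n$. If $f$ is bounded and does not depend on $W$, then (A2) gives

$$\mathbb E\langle fX_{j+1}^{ab}\rangle=\beta\sqrt s\,\mathbb E\Big\langle f\sum_lc_lX_j^{al}R_{lb}\Big\rangle+O(\beta\epsilon_0). \tag{B3}$$

We also use the invariance property of cascades [14]. Under $\mathbb E\langle\cdot\rangle$, the array $(q_{ab})$ has the same law as under the weights $v_\lambda$. Given this array, the law of $(W,S^1,\dots,S^n)$ depends only on $(q_{ab})_{a,b\le n}$. The Ghirlanda–Guerra identities of the cascade therefore allow $f$ to depend on $W$ and on the spins. With $E_r(q)=1_{\{q\ge r\}}$, these identities and ultrametricity give

$$\mathbb E\Big\langle f\sum_lc_lE_r(q_{al})E_{r'}(q_{lb})\Big\rangle=\zeta([0,r\vee r'))\,\mathbb E\langle fE_{r\wedge r'}(q_{ab})\rangle .$$

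Let $\varphi_m(q)=(m+1)\int_0^q\chi_\beta^m$. Then $\varphi_{m+1}'(r)=\chi_\beta(r)\varphi_m'(r)+\int_r^1\beta\zeta_\beta\varphi_m'$. Integrating the last display against $\varphi_m'(r)\,dr\,dr'$ yields

$$\beta\,\mathsf T(\varphi_m,q,X_j)=\mathsf T(\varphi_{m+1},X_j),\qquad\beta\,\mathsf T(\varphi_{k-1},q)=\varphi_k(1). \tag{B4}$$

**Recursion.** Equation (B3) gives $\mathsf T(\varphi_m,X_{j+1})=\beta\sqrt s\,\mathsf T(\varphi_m,R,X_j)+O(\beta\epsilon_0)$. Replacing $R$ by $q$ changes the triple expression by

$$\mathbb E\big\langle(R_{12}-q_{12})\big[2\varphi_m(q_{13})X_j^{32}-\varphi_m(1)X_j^{12}-\varphi_m(q_{12})X_j^{11}\big]\big\rangle .$$

The bracket is w.o.p. bounded by $K\sum_{a<b\le3}(\sqrt{1-R_{ab}}+1-q_{ab})$. By Cauchy–Schwarz, (B1) and (B4),

$$\beta\,\mathsf T(\varphi_m,X_{j+1})=\sqrt s\,\beta\,\mathsf T(\varphi_{m+1},X_j)+O(\mathcal E),$$

where $\mathcal E=\beta^2\epsilon_0+\beta^{3/2}\Delta^{1/2}+\beta^2\Delta^{3/4}$.

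Equation (B3) also gives $\mathbb E\langle X_k^{11}\rangle=\sqrt s\,\beta\,\mathsf T(\varphi_0,X_{k-1})+O(\mathcal E)$. We iterate, and replace $X_0$ by $q$ in the last step. The result is

$$\partial_\epsilon\psi=s^{k/2}\varphi_k(1)+O(\mathcal E).$$

**Zero-temperature limit.** Average over $s\in[1-\delta,1]$, with $\delta=\beta^{-1/8}$. By (B2), the average of $\Delta$ is $O(\beta^{-25/8})$, so that of $\mathcal E$ is $O(\beta^{-1/16})$. Equation (B2) also gives $\psi(1,\epsilon)\le\psi(s,\epsilon)+K\delta\epsilon_0$. Lemma 1 gives $p_\beta-e_0=o(\epsilon_0)$ and $\varphi_k(1)\to a_k$. Thus, as $\beta\to\infty$,

$$\limsup_{N\to\infty}\frac1N\mathbb E\max_S\big(\mathcal H(S)\pm\epsilon_0S\cdot U_kS\big)\le e_0\pm\epsilon_0a_k+o(\epsilon_0).$$

These maxima concentrate, by the Gaussian Poincaré inequality, and $\mathcal H(S^{(0)})/N\to e_0$. Evaluating at $S^{(0)}$ with both signs gives convergence in probability. The moment bounds on $\|U_k\|$ give convergence in $L^2$. ∎

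## Appendix C: Low-energy excitations

In this appendix and the next, $t$ is fixed and $\beta=N^3$. A thermal sample is then w.o.p. within $1/N$ of $\max\mathcal H$. By (A3), two replicas agree up to sign except with probability $O(N^{-2})$. Since the ground state has the largest weight,

$$\mathbb P(S\ne\pm S^{(0)})=O(N^{-2}). \tag{C1}$$

Let $S^1,S^2$ be samples for $W$, and $\tau^1,\tau^2$ samples for $W'$. Here $\mathbb E$ includes the thermal averages. Write $R(S,\tau)=S\cdot\tau/N$ and

$$\Lambda=\frac1N\sum_iS_i^1S_i^2\tau_i^1\tau_i^2-R(S^1,S^2)\,R(\tau^1,\tau^2).$$

This quantity measures whether the excitations of the two systems occupy the same sites.

**Lemma 2.** *For every $\varepsilon>0$, $|\Lambda|\le\varepsilon$ w.o.p.*

*Proof.* By [5, Eq. (4)], for every $\varepsilon'>0$ the following holds outside an event of exponentially small probability. Every pair with $|R(S,\tau)|\ge\varepsilon'$ misses $\max\mathcal H+\max\mathcal H'$ by at least $c(\varepsilon')N$.

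It thus suffices to exclude the set $\mathcal Q$ of quadruples with $|\Lambda|>\varepsilon$ and all four cross overlaps smaller than $\varepsilon'$ in modulus. Let $G_t=\mathcal H(S^1)+\mathcal H(S^2)+\mathcal H'(\tau^1)+\mathcal H'(\tau^2)$.

First consider independent matrices, that is, $t=0$. For any fixed $\beta_1$, with high probability the number of configurations with $\mathcal H\ge N(e_0-\delta)$ is at most $\exp N[\beta_1(p_{\beta_1}-e_0+\delta)+o(1)]$. By Lemma 1, this exponential rate can be made arbitrarily small.

For a fixed quadruple, a random permutation of the sites of the second system gives $|\Lambda|>\varepsilon$ with probability at most $2e^{-c\varepsilon^2N}$. A union bound yields $\mathbb E\max_{\mathcal Q}G_0\le N(4e_0-\delta+o(1))$, where $\delta>0$ does not depend on $\varepsilon'$.

The cross covariances $tNR(S,\tau)^2/2$ are nonnegative. On $\mathcal Q$, the increment variances of $G_t$ therefore exceed those of $G_0$ by at most $8N\varepsilon'^2$. Add to each value of $G_0$ an independent Gaussian of variance $4N\varepsilon'^2$. The Sudakov–Fernique inequality then gives

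$$\mathbb E\max_{\mathcal Q}G_t\le\mathbb E\max_{\mathcal Q}G_0+5\varepsilon'N.$$

Take $\varepsilon'=\delta/10$ and apply Gaussian concentration. ∎

For $S=S^1$, put $\ell_i=\sum_{j\ne i}W_{ij}S_iS_j$ and $Q(I)=\sum_{i\ne j\in I}W_{ij}S_iS_j$. Flipping a set $I$ lowers $\mathcal H$ by

$$2\sum_{i\in I}\ell_i-2Q(I). \tag{C2}$$

The next lemma is a weak form of the pseudogap. Its proof implements the stability argument of [15].

**Lemma 3.** *For each small fixed $h>0$, w.o.p. at most $h^{3/2}N$ sites have $\ell_i\le h$.*

*Proof.* Let $n=\lceil h^{3/2}N\rceil$, $\theta=h^{1/4}$ and $m=\lfloor\theta n\rfloor$. Fix $n$ sites and spins on them. Let $\Xi$ be the average of $\max_{I\subset A}Q(I)$ over the $m$-element subsets $A$ of these sites.

Then $\mathbb E\Xi\ge cm^{3/2}N^{-1/2}$. To see this, take half of $A$ together with those sites of the other half whose total bond $\sum_jW_{ij}S_iS_j$ to the first half is positive.

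Since $|D_{ij}\Xi|\le2\theta^2$, concentration gives $\mathbb P(\Xi\le\frac12\mathbb E\Xi)\le e^{-cn/\theta}$. There are only $e^{Kn\log(1/h)}$ choices of sites and spins. So, w.o.p., every choice contains a set $I$ with $|I|\le m$ and $Q(I)\ge cmh^{7/8}$. If all $n$ sites had $\ell_i\le h$, flipping $I$ would raise $\mathcal H$ by order $N$, which is impossible. ∎

**Lemma 4.** *With $R=R(S^1,\tau^1)$, we have $\beta^2\,\mathbb E[R^2|\Lambda|]=o(\mathbb ER^2)$.*

*Proof.* Let $I$ be the smaller of the two sets on which $S^1$ and $S^2$ agree or disagree, and let $p=|I|/N$. With $\mathcal G$ generated by $\hat W$ and $S=S^1$, define

$$\kappa_i=\beta\,\mathbb P(i\in I\mid\mathcal G),\qquad\kappa_i^\eta=\beta\,\mathbb P(i\in I,\ p\le\eta\mid\mathcal G).$$

Write $|x|_r=(N^{-1}\sum_i|x_i|^r)^{1/r}$ and $v_i=\sum_{j\ne i}V_{ij}S_iS_j$. All variables below have polynomially bounded moments. Exceptions to w.o.p. bounds are therefore negligible, even after conditioning or multiplication by $\beta^2$.

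For Lipschitz $\phi$, integration by parts in $V$ gives

$$\beta\,\mathbb E[(1-S_i^1S_i^2R_{12})\phi(\ell_i)\mid\mathcal G]=\mathbb E\Big[\frac{v_i\phi(\ell_i)}{\sqrt{1-t}}-\frac{N-1}N\phi'(\ell_i)\,\Big|\,\mathcal G\Big]. \tag{C3}$$

Note that $1-S_i^1S_i^2R_{12}\ge1_{\{i\in I\}}$.

*All excitations.* Given $S$, the pair $(\hat W,V)$ has a log-concave density with respect to its Gaussian law. As in [6], we use Hargé's inequality [16]: after centering, such a law gives each convex function a mean no larger than the Gaussian one.

The conditional means of the $v_i$ are equal and $O(1)$. Under the Gaussian law, concentration gives $\mathbb E(|v|_4-2)_+\le Ke^{-c\sqrt N}$. Hence $|v|_4\le K$ w.o.p. Taking $\phi=1$ in (C3) gives $|\kappa|_4\le K$ w.o.p.

*Small excitations.* For small $\eta$, a union bound over sets and spins gives, w.o.p., $Q(A)\le\eta^{1/3}|A|$ whenever $|A|\le\eta N$. Both replicas are within $1/N$ of the maximum. By (C2), $p\le\eta$ therefore implies $\sum_{i\in I}\ell_i\le2\eta^{1/3}|I|$.

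Take $h=4\eta^{1/3}$ and $\phi(\ell)=(1-\ell/h)_+$. Then $\sum_{i\in I}\phi(\ell_i)\ge|I|/2$ when $p\le\eta$. Also $\phi(\ell_i)\le2$, because $\ell_i\ge-1/N$. Averaging (C3) over $i$ and using Lemma 3, we get w.o.p.

$$|\kappa^\eta|_1\le K(h^{3/4}+h^{1/2}),\qquad|\kappa^\eta|_2\le|\kappa^\eta|_1^{1/3}|\kappa|_4^{2/3}\le Kh^{1/6}.$$

*Combining the two systems.* Use primes for the second system. If $p,p'>\eta$, Lemma 2 gives $|\Lambda|\le\varepsilon pp'/\eta^2$ w.o.p. In all cases, $|\Lambda|\le4(|I\cap I'|/N+pp')$. The sets $I$ and $I'$ are independent given $(\hat W,S^1,\tau^1)$. So, w.o.p.,

$$\beta^2\,\mathbb E\big[|\Lambda|\bigm|\hat W,S^1,\tau^1\big]\le K(\varepsilon\eta^{-2}+h^{1/6}).$$

Multiply by $R^2$ and average, noting that $\mathbb ER^2\ge1/N$. Then let $N\to\infty$, $\varepsilon\to0$ and $\eta\to0$, in this order. ∎

## Appendix D: Proof of Proposition 2

We expand in Hermite polynomials and use gauge symmetry to restrict the terms, as in [17]. Lemma 4 will show that the graphs indexing the terms rarely branch. The bound on $\|U_k\|$ will then rule out long unbranched chains.

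Let $\Phi=\beta^{-1}\log\sum_S\exp(\beta\sum_{i<j}W_{ij}S_iS_j)$, so that $C_{ij}=D_{ij}\Phi$ for $i\ne j$. For a loopless multigraph $\alpha$ with edge multiplicities $\alpha_e$, put $\hat F(\alpha)=\mathbb ED_\alpha F$. For functions of the off-diagonal entries,

$$\|F\|_t^2=\sum_\alpha\frac{(t/N)^{|\alpha|}}{\alpha!}\hat F(\alpha)^2 .$$

Let $w(\alpha)$ be the summand for $F=\Phi$. It is invariant under relabeling, and vanishes unless all degrees are even. Set

$$\Omega=1+\sum_\alpha|\alpha|\,w(\alpha)=1+\tfrac t2\,(N\,\mathbb ER^2-1).$$

**1. Three estimates.** Since $\sum|\alpha|t^{-|\alpha|}w(\alpha)\le N$, graphs with more than $\log^2N$ edges contribute less than any power of $1/N$ to every sum below. We discard them, and write $\lesssim$ for bounds up to powers of $\log N$.

(i) For a fixed nonempty multigraph $\Gamma$ with $v(\Gamma)$ vertices, $\|D_\Gamma\Phi\|_t^2\lesssim N^{|\Gamma|-v(\Gamma)}\Omega$. Indeed, the left side is at most $(N/t)^{|\Gamma|}\sum_\alpha w(\alpha)\prod_e\alpha_e^{\Gamma_e}$. The sum of the product over all labelings of $\Gamma$ is at most $(2|\alpha|)^{|\Gamma|}$.

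(ii) For a polynomial $g$ of fixed degree $d$, $\|gF\|_t\lesssim\|g\|_{L^2}\|F\|_t$. Indeed, on the $n$th Hermite level, Hölder's inequality and hypercontractivity bound multiplication by $g$ by $K(n+1)^{d/2}\|g\|_{L^2}$. The level changes by at most $d$.

(iii) Suppose each Hermite index occurs in at most a fraction $\theta$ of a family of functions. By Cauchy–Schwarz, their average has norm at most $\sqrt\theta$ times the largest norm.

**2. Inserting a path or a cycle.** Define the symmetric matrices

$$(A_k)_{uv}=\frac1N\sum_{i,j}(U_k)_{ij}\,D_{ui}D_{jv}\Phi .$$

Let $G_k$ be the function with $\hat G_k(\alpha)=\hat\Phi(\alpha+\Gamma)$, where $\Gamma$ is a path of $k+2$ edges from 1 to 2 whose inner vertices avoid $\alpha$. For $k\ge1$, define $G_k^\circ$ in the same way, with $\Gamma$ a cycle of length $k+1$ disjoint from $\alpha$. A double edge counts as a cycle of length two. We claim that

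$$\|(A_k)_{12}-G_k\|_t\lesssim\frac{\sqrt\Omega}N,\qquad\|\operatorname{tr}(U_kC)-G^\circ_k\|_t\lesssim\sqrt{\frac\Omega N}. \tag{D1}$$

By (A1), (i) and (ii), within these errors we may replace $(A_k)_{12}$ and $\operatorname{tr}(U_kC)$ by $N^{-1}\sum_PW_PF_P$. Here $P=(i_0,\dots,i_k)$ is self-avoiding. In the first case $P$ avoids $\{1,2\}$ and $F_P=D_{1i_0}D_{i_k2}\Phi$. In the second case $F_P=D_{i_0i_k}\Phi$.

Write multiplication by $W_e$ as $N^{-1}D_e+\delta_e$. The operator $\delta_e$ adds the edge $e$ to each Hermite index, and its norm is $\lesssim N^{-1/2}$. Expand $W_P$ accordingly, and let $E$ be the set of edges on which $\delta_e$ is chosen. Up to a factor $1+O(1/N)$, the corresponding term is the average over $P$ of $N^{|E|}\delta_ED_{P\setminus E}F_P$.

If $E\ne\emptyset$, then $D_{P\setminus E}F_P$ is a derivative of $\Phi$ along a forest, so its norm is $\lesssim\sqrt{\Omega/N}$. Each index occurs for a fraction $\lesssim N^{-v(E)}\le N^{-|E|-1}$ of the paths. By (iii), the term has norm $\lesssim\sqrt\Omega/N$.

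If $E=\emptyset$, each index meets a fraction $\lesssim1/N$ of the paths. By (i) and (iii), those contributions are within the errors of (D1). The other contributions give the stated coefficients with relative error $\lesssim1/N$. This proves (D1).

Call a self-avoiding path in $\alpha$ *bare* if all its inner vertices have degree two. Let $\omega_m$ be the $w$-weighted number of directed bare paths with $m\ge2$ edges. Let $\omega_m^\circ$ be the weighted number of directed edges in components that are cycles of length $m$. Both are at most $2\Omega$. Counting labelings and using (D1) gives

$$\omega_{k+2}=Nt^{k+2}\|(A_k)_{12}\|_t^2+o(\Omega),\qquad\omega^\circ_{k+1}=t^{k+1}\|\operatorname{tr}(U_kC)\|_t^2+o(\Omega). \tag{D2}$$

**3. Long bare paths.** For any vector $z$, the number $z\cdot A_kz$ is $\beta$ times the normalized trace of $U_k$ against the thermal covariance matrix of $(z\cdot S)S$. Hence

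$$-\|U_k\|A_0\preceq A_k\preceq\|U_k\|A_0 .$$

Conditioning on $\hat W$ preserves this order, and $-B\preceq A\preceq B$ implies $\operatorname{Tr}A^2\le\operatorname{Tr}B^2$. Therefore

$$\sum_{u,v}\|(A_k)_{uv}\|_t^2\le(k+2)^2\sum_{u,v}\|(A_0)_{uv}\|_t^2+o(1).$$

Equation (D2) bounds the off-diagonal entries of $A_0$. For the diagonal, $(A_0)_{uu}=\beta\langle1-S_u^1S_u^2R_{12}\rangle$, and (C3) gives $\|(A_0)_{uu}\|_t\le K$. Thus

$$\sum_{u,v}\|(A_0)_{uv}\|_t^2\le K_tN\Omega,\qquad\omega_{k+2}\le K_t\,t^k(k+2)^2\,\Omega+o(\Omega), \tag{D3}$$

with $K_t$ independent of $k$.

**4. Branching.** Put $A^{(i)}_{uv}=D_{ui}D_{iv}\Phi=\beta(C_{uv}-C_{ui}C_{iv})$. Its average over $i$ is $(A_0)_{uv}$. Direct expansion gives

$$\frac1{N^2}\sum_{i,u,v}\|A^{(i)}_{uv}-(A_0)_{uv}\|_t^2=N\beta^2\,\mathbb E\big[R(S^1,\tau^1)R(S^2,\tau^2)\Lambda\big].$$

By symmetry between the replicas and Lemma 4, this is $o(\Omega)$.

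Let $\Pi_i$ project onto the indices that meet site $i$. By (D3), $N^{-2}\sum_{i,u,v}\|\Pi_i(A_0)_{uv}\|_t^2\lesssim\Omega/N$. With $d_i$ the degree of $i$ in $\alpha$, it follows that

$$\sum_\alpha w(\alpha)\sum_{i:\,d_i\ge4}d_i(d_i-1)=\frac{t^2}{N^2}\sum_{i,u,v}\|\Pi_iA^{(i)}_{uv}\|_t^2=o(\Omega). \tag{D4}$$

**5. Boundedness of $\Omega$.** Follow a directed edge of $\alpha$ forward through vertices of degree two. Within $k+2$ steps, the walk reaches a vertex of degree at least four, closes a cycle component, or completes a bare path of $k+2$ edges. At most $(k+2)\sum_{d_i\ge4}d_i$ directed edges are of the first kind. By (D2)–(D4),

$$2(\Omega-1)\le K_t\,t^k(k+2)^2\,\Omega+O_k(1)+o(\Omega).$$

Choose $k$ so that $K_tt^k(k+2)^2\le1$. We obtain $\Omega=O(1)$ for every $t<1$.

**6. The limit.** Apply this bound at some $t'\in(t,1)$. It shows that graphs with more than $m$ edges contribute $O((t/t')^m)$ to $\sum|\alpha|w(\alpha)$. Among graphs of bounded size, (D4) eliminates those with a vertex of degree at least four. Only disjoint unions of cycles remain.

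By Proposition 1, (C1) and (D1), $\|G_k^\circ-a_k\|_t\to0$. Hence $\hat\Phi$ of a single $(k+1)$-cycle tends to $a_k$, and unions of several cycles have vanishing weight.

The derivative $D_{12}$ turns cycles into paths from 1 to 2. The remaining part of $\sqrt NC_{12}$ has squared norm

$$\frac{2N}{t(N-1)}\sum_{\alpha\text{ not a cycle}}|\alpha|\,w(\alpha)\to0.$$

This proves Proposition 2 with $C_{12}$ in place of $S_1^{(0)}S_2^{(0)}$. Equation (C1) transfers it to the ground state. ∎

## Appendix E: Proof of Proposition 3

Thermal averages are now at inverse temperature $b_N$, and constants may depend on $b$.

**1. The case $b<1$.** The path expansion in this regime is well known [18]. We give a proof that covers varying $b_N$.

For every $\varepsilon>0$, $\langle|R_{12}|\rangle\le\varepsilon$ w.o.p. Indeed, the partition function $\mathcal Z$ satisfies $\mathbb E[\mathcal Z^2\langle1_{\{|R_{12}|>\varepsilon/2\}}\rangle]\le Ke^{-cN}(\mathbb E\mathcal Z)^2$. The second-moment method and concentration give $\mathcal Z\ge e^{-cN/4}\mathbb E\mathcal Z$ w.o.p.

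Every Hermite index of $C_{12}$ meets site 2. So $x=\mathbb EC_{12}^2$ obeys

$$x\le\frac1N\sum_j\mathbb E(D_{2j}C_{12})^2=\frac{b_N^2}N\sum_j\mathbb E(C_{1j}-C_{12}C_{2j})^2\le(1+o(1))\,b_N^2\Big(x+\frac1N\Big),$$

where we used $N^{-1}\sum_jC_{2j}^2\le\langle|R_{12}|\rangle$. Thus $\limsup Nx/b_N^2\le1/(1-b^2)$.

For a path $P$ with $k$ edges from 1 to 2, $b_N^{-k}D_PC_{12}$ is the joint cumulant of the bond variables around a cycle. Their product equals 1. Every other term of the cumulant, averaged over labelings, contains an overlap of distinct replicas. Hence $\mathbb E[Z_k\sqrt NC_{12}/b_N]\to b^{k-1}$.

These coefficients saturate Bessel's inequality, so $\sqrt NC_{12}/b_N-\sum_kb^{k-1}Z_k\to0$ in $L^2$. The claim follows from the joint Gaussian limit of the $Z_k$.

**2. The case $1\le b<\infty$.** We show in turn that $N\langle R_{12}^2\rangle$ diverges, that $\sqrt N|C_{12}|$ diverges, and that the sign of $C_{12}$ decouples from $Z_k$.

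Let $r=\langle R_{12}^2\rangle=N^{-1}\operatorname{tr}C^2$ and $g=e^{-Nr}$. Apply (A2) to $A=gC$. Since $|D_{ij}r|\le4b_Nr$,

$$\big|\operatorname{tr}(U_k\mathcal DA)-b_Ng\operatorname{tr}(U_kC)\big|\le K\|U_k\|\,g\,(r+Nr^{3/2})\le K\|U_k\|N^{-1/2}.$$

Thus $\mathbb E[g\operatorname{tr}(U_kC)]=b^k\mathbb Eg+o(1)$. Sum over $k<m$, and use Cauchy–Schwarz with $g\sqrt{Nr}\le1$. This gives $m\,\mathbb Eg\le\sqrt m+o(1)$ for every $m$. Hence $Nr\to\infty$ in probability.

Now let $\langle\cdot\rangle'$ be the thermal average with sites 1 and 2 removed. Let $R'=N^{-1}\sum_{j\ge3}S_j^1S_j^2$ and $r'=\langle R'^2\rangle'$, so that $Nr'\to\infty$ as well. With $h_a=b_N\sum_{j\ge3}W_{aj}S_j$,

$$\operatorname{artanh}C_{12}=b_NW_{12}+\operatorname{artanh}(Y/Y_0),$$

where $Y=\langle\sinh h_1\sinh h_2\rangle'$ and $Y_0=\langle\cosh h_1\cosh h_2\rangle'$. We have $\mathbb EY_0\le K$.

We claim that $\mathbb P(|Y|\le\varepsilon\sqrt{r'})\to0$ as $\varepsilon\to0$, uniformly over $N$ and over fixed measures $\langle\cdot\rangle'$. Take any sequence of such measures. Let $\mathbf w$ denote the two rows of couplings and $\mathbf w'$ an independent copy. Define the entire function

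$$f(z)=Y(\mathbf w\cos z+\mathbf w'\sin z)/\sqrt{r'} .$$

With $v=b_N^2(N-2)/N$,

$$\mathbb E|f(z)|^2=\frac{e^{2v}}{r'}\Big\langle\sinh^2\big(b_N^2R'(|\cos z|^2+|\sin z|^2)\big)\Big\rangle'.$$

This is bounded on compact sets, so the laws of $f$ are tight among entire functions.

Any limit is stationary on the real axis, and its values at $0$ and $\pi/2$ are independent. A nonzero entire function has countably many zeros. In the limit, therefore,

$$\mathbb P(f(0)=0)=\mathbb P(f\equiv0)\le\mathbb P(f(0)=0)^2,$$

so this probability is 0 or 1. It cannot be 1, because the quadratic polynomial $F=\langle h_1h_2\rangle'/\sqrt{r'}$ is bounded in $L^4$ and $\mathbb E[f(0)F]=e^vb_N^4$. The claim follows, and it gives $\sqrt N|C_{12}|\to\infty$ in probability.

We may thus replace $\operatorname{sgn}C_{12}$ by $\tanh(\sqrt NC_{12}/L)$, for any fixed $L$. Write $Z_k=\sqrt N\sum_{j\ne1}W_{1j}y_j$, where $y_j$ does not involve row 1. Integration by parts gives

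$$\big|\mathbb E[Z_k\tanh(\sqrt NC_{12}/L)]\big|\le\frac{2b_N}L\,\mathbb E\Big\langle\Big|\sum_jy_jS_j\Big|\Big\rangle\le\frac KL .$$

For the last step, (A1) shows that $\sum_jy_jS_j$ differs from $(U_{k-1}S)_2$ by $O(1)$ in $L^2$. By symmetry, $\mathbb E\langle(U_{k-1}S)_2^2\rangle\le\mathbb E\|U_{k-1}\|^2$. Now let $L\to\infty$.

**3. The case $b=\infty$.** By (A3), $\operatorname{sgn}C_{12}-C_{12}\to0$ in $L^2$. By (A1) and symmetry,

$$\mathbb E[Z_kC_{12}]=\frac{\sqrt N}{N-1}\,\mathbb E\operatorname{tr}\big(U_k(C-I)\big)+o(1)\to0 .$$

This completes the proof. ∎
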